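# PAST THE FIRST CORNER OF THE WEIGHTED DATA-SELECTION GAP: $F_w(d,d+k)=1+\Gamma_{d,k}$ FOR $d\le(3+10^{-5})k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F_w(d,n)$ be the worst-case risk ratio of the minimum-norm ERM trained on $n$ optimally chosen and weighted points of a dataset in $\mathbb R^d\times\mathbb R$. Zhang conjectured that $F_w(d,d+k)=1+\Gamma_{d,k}$ for $1\le k<d$, with $\Gamma_{d,k}$ an explicit harmonic maximum. The conjectured curve follows the line $3-n/d$ down to $n=4d/3$ and turns a corner there, as two-dimensional blocks replace one-dimensional ones in the extremal examples. We prove the conjecture on a range extending a linear distance past that corner, namely for $k<d\le(3+10^{-5})k$. In the part of this range beyond the corner, the value is $3-4k/d$ for even $d$ and $1+2(d+1-2k)/(d+3)$ for odd $d$. Two structure theorems drive the proof. A positively spanning configuration whose positive circuits have at most three elements is, apart from $3\times3$ grids, described by a graph. If its largest positive circuit has four elements, then its vectors in some open half-space are covered by the spans of at most 388 such circuits. The constant $10^{-5}$ is not optimised, and smaller budgets are not settled here.

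## 1. Introduction

**1.1. The selection problem.** For a finite multiset $D=\{(x_i,y_i)\}_{i=1}^N\subset\mathbb R^d\times\mathbb R$, put $L_D(w)=\frac1N\sum_i(\langle w,x_i\rangle-y_i)^2$ and $L_D^*=\min L_D$. A selector who knows $D$ forms a convex combination $F$ of the squared losses of at most $n$ points. The learner returns $A^*(F)$, the minimiser of $F$ of least Euclidean norm. We study
$$F_w(d,n)=\sup_D\ \inf_F\ \frac{L_D(A^*(F))}{L_D^*},$$
where $0/0=1$ and $c/0=\infty$ for $c>0$. Throughout, $n=d+k$.

**1.2. Earlier results, and the corner.** Hanneke, Moran, Shlimovich and Yehudayoff [2] showed that $F_w$ is infinite for $n<d$, equals $d+1$ at $n=d$, and equals $1$ for $n\ge2d$. They asked for the remaining values in [3]. Zhang [4] defined
$$C_{d,s}=\max_{\substack{r_1+\dots+r_s=d\\ r_j\in\mathbb Z_{\ge1}}}\Big(\sum_j\frac1{r_j}\Big)^{-1},\qquad \Gamma_{d,k}=\max_{k<s\le d}(s-k)\,C_{d,s}.\tag{1}$$
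He proved $F_w(d,d+k)\ge1+\Gamma_{d,k}$, conjectured equality, and confirmed it at $n=2d-1$ and in dimensions at most four. The main theorem of [1] confirms it for $3d/2\le n\le 2d$, where the value is $3-n/d$.

The proof in [1] repeatedly removes a positive circuit of gradients. A circuit of rank $r$ removes $r$ dimensions and uses one unit of $k$, so it does not lower the ratio $k/d$ when $rk\ge d$. Two things change when $3k<d$. Circuits of rank two become the conjectured extremal case, so they must be handled without any loss. Removing a circuit of rank three now lowers $k/d$, so it must be paid for.

**1.3. Results.** Fix $\varepsilon=10^{-5}$.

**Theorem 1 (Theorem A).** *If $1\le k<d\le(3+\varepsilon)k$, then*
$$F_w(d,d+k)=1+\Gamma_{d,k}=\begin{cases}2-\dfrac kd,& d\le3k,\\[2mm] 3-\dfrac{4k}d,& d>3k,\ d\text{ even},\\[2mm] 1+\dfrac{2(d+1-2k)}{d+3},& d>3k,\ d\text{ odd}.\end{cases}$$

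The first line contains the theorem of [1] inside the window and serves as the base of our induction. The other two lines are the purpose of the paper. Three comments on scope follow.

*The formula changes.* For $d>3k$ the value is strictly larger than $3-n/d$ and depends on the parity of $d$. The limit $\lim_{d\to\infty}F_w(d,\lceil\nu d\rceil)$ equals $3-\nu$ on $[4/3,2]$ and $7-4\nu$ on $[4/3-10^{-6},4/3]$. This determines the curve on both sides of its first corner.

*The margin is small.* The cells beyond the corner make up a positive proportion of the window, but the first of them has $d=300001$. Section 9 identifies the source of the constant.

*One part holds at every smaller budget.* If all positive circuits of the gradients have at most three elements and no residual vanishes, the bound $3-4k/d$ holds for every $k\le d/3$ (Proposition 11).

**1.4. Concurrent work.** Liu and Wang [5] also prove the upper-half law, and they show $F_w(5,6)=11/5$. Their treatment of that cell bounds the risk of a mean-zero random vertex by ranks of projected circuits. Proposition 6 below is their estimate, stated in every dimension. We know of no earlier proof of the conjecture on a positive proportion of the cells with $3k<d$.

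## 2. Preliminaries

**2.1. Whitening.** A *system* in a $d$-dimensional Euclidean space $V$ is a finite family $(\xi_i,\eta_i)\in V\times\mathbb R$ with
$$\sum_i\xi_i\xi_i^\top=I,\qquad\sum_i\eta_i\xi_i=0.$$
Its *energy* is $E=\sum_i\eta_i^2$. Let $f(k)$ be the infimum of $\|q\|^2$ over the minimisers $q$ of strictly convex objectives $\sum_{i\in S}\alpha_i(\langle q,\xi_i\rangle-\eta_i)^2$ with $\alpha_i>0$ and $|S|\le d+k$. Let $\Psi(d,k)$ be the supremum of $f(k)$ over systems of energy at most $1$, with $\Psi(0,k)=0$. Scaling $\eta$ gives $f(k)\le E\,\Psi(d,k)$.

Suppose $L_D^*>0$. Work in the span of the features, let $H=\frac1N\sum x_ix_i^\top$ there, and let $w^*$ be the optimum. As in [4], put
$$\xi_i=(NH)^{-1/2}x_i,\qquad\eta_i=\frac{y_i-\langle w^*,x_i\rangle}{\sqrt{NL_D^*}},\qquad q=\frac{H^{1/2}(w-w^*)}{\sqrt{L_D^*}}.$$
This is a system of energy $1$, and $L_D(w)/L_D^*=1+\|q\|^2$. If an objective is strictly convex on the feature span, $A^*$ returns its minimiser in that span. If $L_D^*=0$, selecting a basis of the feature span gives ratio $1$. Hence
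$$F_w(d,d+k)\le1+\max_{d'\le d}\Psi(d',k).\tag{2}$$

We always discard points with $\xi_i=0$. Put $\Delta_i=\eta_i^2/\|\xi_i\|^2$. Since $\sum\|\xi_i\|^2=d$, some $\Delta_i$ is at most $E/d$. A system is *regular* if every $\eta_i\ne0$. In that case define $v_i=\xi_i/\eta_i$ and $s_i=\eta_i^2$, so that
$$\sum_is_iv_i=0,\qquad\sum_is_iv_iv_i^\top=I,\qquad\|v_i\|^2=1/\Delta_i.\tag{3}$$
The vector $v_i$ lies on the ray of the gradient $\eta_i\xi_i$. The *mass* of $A\subseteq V$ is $s(A)=\sum_{v_i\in A}s_i$.

**2.2. Positive circuits.** A finite family of nonzero vectors is *balanced* if it has a linear relation with all coefficients positive. Its cone then equals its span. A *circuit* is a minimal nonempty balanced family; circuits of sizes three and four are *triangles* and *quads*. A *configuration* $\mathcal V$ is a balanced family spanning $V$, such as $(v_i)$. A *half-space* of $\mathcal V$ is a set $\{v\in\mathcal V:\varphi(v)>0\}$, where $\varphi\ne0$ is linear. In purely structural arguments we rescale vectors positively and identify vectors on the same ray.

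A *circuit modulo a subspace $Q$* is a set $Y$ of vectors outside $Q$ whose images form a circuit in $V/Q$. The corresponding positive combination of $Y$ lies in $Q$; we call it the *lift* of $Y$. We use four standard facts.

- **(P1)** A positive relation on a balanced set $Y$ is a sum of positive relations on at most $|Y|-\operatorname{rank}Y$ circuits. This is Carathéodory's theorem in the cone of nonnegative relations. In particular, a balanced set of nullity one is a circuit.
- **(P2)** Let $Y$ be a circuit modulo $Q$ with lift $w$. If $-w$ is a strictly positive combination of an independent set $Z\subset Q$, with $Z=\varnothing$ when $w=0$, then $Y\cup Z$ is balanced of nullity one, hence a circuit. Every balanced set spanning $Q$ contains such a $Z$.
- **(P3)** The lifts of the circuits of $\mathcal V$ modulo $Q$ span $Q\cap\operatorname{span}(\mathcal V\setminus Q)$. Indeed, $\mathcal V\setminus Q$ is balanced modulo $Q$, so every relation modulo $Q$ is a difference of positive ones.
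- **(P4)** If $w\notin\operatorname{cone}(\mathcal V\setminus A)$, some linear $\varphi$ is positive at $w$ and nonpositive on $\mathcal V\setminus A$ (Farkas' lemma). Thus $A$ contains a half-space.

**Lemma 2.** *If a regular system has all $\Delta_i\ge\delta>0$, then every half-space has mass at least $\delta/2$.*

*Proof.* Let $\varphi$ have norm $1$ and let $A$ be its half-space. By (3),
$$1=\sum_is_i\varphi(v_i)^2\le\delta^{-1/2}\sum_is_i|\varphi(v_i)|=2\delta^{-1/2}\sum_{v_i\in A}s_i\varphi(v_i)\le 2s(A)/\delta.\qquad\square$$

## 3. The lower bound

We take the lower bound from the literature.

**Theorem 3 (Zhang [4], Theorem 13 of v1).** *For $1\le k<d$, one has $F_w(d,d+k)\ge1+\Gamma_{d,k}$.*

Write $u=d-3k$. Let $\tilde d=d$ for even $d$ and $\tilde d=d+3$ for odd $d$. Set $\gamma(0,k)=0$ and, for $d\ge1$,
$$\gamma(d,k)=\begin{cases}(1-k/d)_+,&u\le0,\\[1mm] \dfrac23+\dfrac{4u}{3\tilde d},&u\ge1.\end{cases}$$
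Then $1+\gamma(d,k)$ is the three-line expression in Theorem 1. We have $C_{d,d}=1/d$, and the partition of $d$ into twos and at most one $1$ gives $C_{d,\lceil d/2\rceil}=4/\tilde d$. Taking $s=d$ in (1) when $u\le0$, and $s=\lceil d/2\rceil$ when $u\ge1$, yields
$$F_w(d,d+k)\ge1+\Gamma_{d,k}\ge1+\gamma(d,k)\qquad(1\le k<d).\tag{4}$$

## 4. The branch inequalities

The first two reductions adapt the penalty and circuit arguments of [1, 4].

**Proposition 4 (fitting one point).** *For every point $i$ of a system, $f(k)\le\Delta_i+(E+\Delta_i)\,\Psi(d-1,k)$.*

*Proof.* Put $q_0=\eta_i\xi_i/\|\xi_i\|^2$, and let $\pi$ be the orthogonal projection onto $\xi_i^\perp$. The pairs $(\pi\xi_j,\eta_j-\langle q_0,\xi_j\rangle)$ form a system in $\xi_i^\perp$ of energy $E+\Delta_i$. Take a strictly convex selection for it on at most $d-1+k$ points, with minimiser $q'$. Let $F$ be the objective with the same points and weights in the original system, and let $h(q)=(\langle q,\xi_i\rangle-\eta_i)^2$.

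For $\lambda\ge1$ the objective $F+\lambda h$ is strictly convex, and its minimum is at most $F(q_0+q')$. Its minimisers are therefore bounded. As $\lambda\to\infty$, every limit point minimises $F$ on $\{h=0\}$, and so equals $q_0+q'$. Finally, $\|q_0+q'\|^2=\Delta_i+\|q'\|^2$. ∎

**Proposition 5 (removing a balanced set).** *In a regular system let $B$ be balanced with span $P$. Projecting the features outside $P$ gives a system in $P^\perp$ of energy $E-s(P)$. Adding $B$, with suitable positive weights, to any strictly convex selection for that system gives a strictly convex selection in $V$ with the same minimiser. In particular, for a circuit of rank $r$ with span $P$, and $k\ge1$,*
$$f(k)\le(E-s(P))\,\Psi(d-r,k-1).$$

*Proof.* The identities defining a system survive projection. At the projected minimiser $q\in P^\perp$, the gradient of the selected original losses lies in $P$. Weights $\alpha_i$ on $B$ add $-2\sum_B\alpha_is_iv_i$ to this gradient. As $B$ is balanced, such sums with all $\alpha_i>0$ exhaust $P$, so the gradient can be cancelled. The selected features span $V$. ∎

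By (P1), fix a decomposition $(s_i)=\sum_Ca^C$, where $a^C$ is a positive relation on the circuit $C$. Write $a^C(A)$ for the sum of its coefficients on $A$, and call $a^C(C)$ the *weight* of $C$. The weights sum to $E$.

**Proposition 6 (a random vertex, after [5]).** *In a regular system let $P$ be the span of at most $k$ circuits, each of size at most three. Then*
$$f(k)\le\sum_C\dim\big((\operatorname{span}C+P)/P\big)\;a^C(C\setminus P).\tag{5}$$

*Proof.* Add the given circuits one at a time. If one raises the dimension by $r\in\{1,2\}$, then $r+1$ of its vectors positively span the new quotient. So $P$ is spanned by a balanced set of at most $\dim P+k$ vectors.

The polyhedron $\{q\in P^\perp:\langle q,v_i\rangle\le1\text{ for all }i\}$ is bounded and contains $0$. Choose a random vertex $q$ with $\mathbb Eq=0$. Each vertex interpolates $\dim P^\perp$ points whose projected features are independent. Proposition 5 and (3) give
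$$f(k)\le\mathbb E\|q\|^2=\mathbb E\sum_is_i\langle q,v_i\rangle^2.$$

Vectors in $P$ contribute nothing. The restriction of $a^C$ to $C\setminus P$ splits into relations on circuits modulo $P$, each of rank at most the dimension in (5). Consider one of rank $r$, with coefficients $b_i$ summing to $b$. The numbers $t_i=1-\langle q,v_i\rangle$ are nonnegative, have mean $1$, and satisfy $\sum b_it_i=b$. Hence $b_it_i^2\le bt_i$, and
$$\mathbb E\sum_ib_i(1-t_i)^2=\mathbb E\sum_ib_it_i^2-b\le rb.$$
Summing proves (5). ∎

## 5. Circuits of size at most three

**5.1. Structure.** In this subsection every circuit of $\mathcal V$ has size at most three. A ray is *shared* if it belongs to two triangles spanning different planes. A *grid* is a family $(e_{ab})_{1\le a,b\le3}$ of rank four in which every row and column sums to zero. Its relations have coefficients of the form $\alpha_a+\beta_b$, so its circuits are exactly its rows and columns.

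**Lemma 7.** *A shared ray lying in the cone of the other rays belongs to a grid in $\mathcal V$.*

*Proof.* Write the ray as $p=\sum_{x\in X}x$, with $X$ independent and $|X|\ge2$. Let $\{p,y,y'\}$ be either of the two triangles, and $\Pi$ its plane. If $\Pi\not\subseteq\operatorname{span}X$, then $X\cup\{y,y'\}$ is a circuit of size at least four. So both planes lie in $\operatorname{span}X$, and $|X|\ge3$.

The two-dimensional cone $\Pi\cap\operatorname{cone}X$ has two extreme rays. Their supports are proper subsets of $X$ with union $X$. Suppose an extreme ray $a$ has support $S$ with $|S|\ge2$. Then $S$ is a circuit modulo $\Pi$ with lift $a$. By (P2), $|S|=2$ and $-a$ is on the ray of $y$ or $y'$. In particular, $|X|\le4$.

Suppose $|X|=3$. Each plane has a support of size two, and these two supports can be chosen different. Otherwise both planes would contain $p$ and the same remaining vector of $X$, and would coincide. Let $y,z\in-\operatorname{cone}X$ be the corresponding vectors. Their supports together cover $X$, but neither does alone. Thus $\{p,y,z\}\cup X$ contains a circuit through $p$, and that circuit contains both $y$ and $z$. Since $p,y,z$ are independent, it has size at least four, a contradiction.

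So $|X|=4$, and the two planes determine different partitions of $X$ into pairs. Arrange $X$ as a $2\times2$ array with these pairs as rows and columns. The negatives of the row and column sums lie in $\mathcal V$, and together with $p$ they complete a grid. ∎

**Lemma 8.** *If a grid in $\mathcal V$ spans $Q$, then $\mathcal V\cap Q$ is that grid, and $V=Q\oplus\operatorname{span}(\mathcal V\setminus Q)$.*

*Proof.* Every grid vector is a sum of four independent ones; for instance, $e_{11}=e_{22}+e_{23}+e_{32}+e_{33}$. A circuit modulo $Q$ has at least two elements. If its lift $w$ were nonzero, (P2) would force $-w$ to be a grid vector, and then the four-term expression would give a circuit of size at least six. So all lifts vanish, and (P3) gives the direct sum.

For $v\in\mathcal V\cap Q$, every expression of $-v$ as a positive combination of independent grid vectors has at most two terms. The four-term expression excludes $-v=\alpha e_{11}+\beta e_{22}$ with $\alpha>0$, $\beta\ge0$. By symmetry, $-v=\alpha e_{11}+\beta e_{12}$ with $\alpha\ge\beta>0$. This equals $(\alpha-\beta)e_{11}+\beta(e_{23}+e_{33})$. Hence $\alpha=\beta$, and $v$ is on the ray of $e_{13}$. ∎

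**Theorem 9.** *A configuration whose circuits have size at most three is a direct sum of grids and a configuration $\mathcal V_0$ of the following kind. There is a basis of $\operatorname{span}\mathcal V_0$, indexed by the vertices of a graph $G$, such that:*

1. *the planes spanned by triangles are the coordinate planes of the edges;*
2. *the axis of each isolated vertex is spanned by a circuit, and every circuit lies on such an axis or in the plane of an edge;*
3. *the axis of each vertex of degree at least two contains a half-space of the configuration.*

*Proof.* Split off the grids by Lemma 8, and work in $V_0=\operatorname{span}\mathcal V_0$. By Lemma 7 and (P4), each shared ray $p$ has a functional $\varphi_p$ with $\varphi_p(p)=1$ that is nonpositive on all other rays. It therefore vanishes on every circuit avoiding $p$. Any other shared ray $p'$ lies in a triangle avoiding $p$, because only one plane can be spanned by a triangle containing both. So $\varphi_p(p')=0$. The shared rays are thus independent. If $S$ is their span and $W=\bigcap_p\ker\varphi_p$, then $V_0=S\oplus W$.

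Let $\mathcal F$ consist of the planes of triangles and of the lines of two-element circuits contained in no such plane. By the vanishing just noted, each $\Pi\in\mathcal F$ is spanned by $\Pi\cap W$ and some shared rays.

Let $C$ be a circuit spanning $\Pi$. By (P2), a circuit modulo $\Pi$ with nonzero lift forms a triangle with one element of $C$. This is impossible if $\Pi$ is a line, and if $\Pi$ is a plane that element is shared. So (P3) gives $\Pi\cap\operatorname{span}(\mathcal V_0\setminus\Pi)\subseteq S$. Every other member of $\mathcal F$ is spanned by its vectors outside $\Pi$. Consequently $W=\bigoplus_{\Pi\in\mathcal F}(\Pi\cap W)$.

Take as basis the shared rays together with bases of these summands, and take as edges the planes in $\mathcal F$. Then (1) and (2) hold. A vertex of degree at least two is a shared ray $p$. Extending $\varphi_p$ by zero on the grids gives (3). ∎

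**5.2. A random matching.** We now choose circuits for Proposition 6. A *plan* for $G$ is a random partition of its vertices into *blocks*, each an edge or a singleton, together with a number $\phi_b\in[0,1]$ for each block. Let $y_i$ be the expectation of $\phi$ on the block containing $i$.

**Lemma 10.** *Every graph on $m$ vertices has a plan for which $\sum_b\phi_b=m/3$ in every outcome, $y_i\ge1/3$ at every vertex, and $y_i+y_j\ge4/3$ on every edge.*

*Proof.* We divide the vertices into *pieces* and treat the pieces independently. An isolated vertex is a piece with $\phi=1/3$.

In what remains, choose a nonempty independent set $I$, with neighbourhood $J$, maximising $\rho=|I|/|J|$. If $\rho>1$, make $I\cup J$ a piece, called a *layer*, delete it, and repeat. The successive ratios do not increase, since an independent set of the remainder can be added to $I$.

By maximality, each $I'\subseteq I$ has at least $|I'|/\rho$ neighbours. Hall's theorem gives weights $x_e\ge0$ on the $I$–$J$ edges summing to $1/\rho$ at each vertex of $I$ and to $1$ at each vertex of $J$. Since the bipartite matching polytope is integral, these are the marginals of a random matching saturating $J$. Its edges and the unmatched vertices are the blocks. Put
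$$\phi=\min\Big\{1,\frac{1+\rho}3\Big\}\ \text{on edges},\qquad\phi=\frac{(\rho-2)_+}{3(\rho-1)}\ \text{on singletons}.$$
The total is $(|I|+|J|)/3$, and
$$y=\min\Big\{1,\frac{1+\rho}3\Big\}\ \text{on }J,\qquad y=\frac{1+\rho}{3\rho}\ \text{on }I.\tag{6}$$

When the process stops, every independent set has at least as many neighbours as elements. Tutte's theorem [6] says that such a graph has a spanning subgraph consisting of disjoint edges and odd cycles. These are the last pieces. An edge gets $\phi=2/3$. In a cycle of length $2l+1$, take a uniformly random singleton with $\phi=0$, and match the other vertices along the cycle with $\phi=(2l+1)/(3l)$. These pieces have the required totals, and $y=2/3$ on them.

Consider an edge meeting a layer. One of its ends lies in the set $J$ of the first layer it meets. The other end has $y\ge(1+\rho)/(3\rho)$, because the ratios do not increase. By (6),
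$$y_i+y_j\ge\frac43+\frac{\min\{(\rho-1)^2,1\}}{3\rho}.\tag{7}$$
All other edges have $y_i+y_j=4/3$. ∎

We also need dependent rounding [7]. If $\phi_b\in[0,1]$ have sum at most an integer $k$, one can *keep* a random set of at most $k$ blocks so that each $b$ is kept with probability $\phi_b$, and distinct $b,b'$ are both kept with probability at most $\phi_b\phi_{b'}$. To see this, pad the sum to $k$. Then repeatedly move two fractional entries in opposite directions, with mean zero, until one becomes integral.

**5.3. The risk bound.**

**Proposition 11.** *Consider a regular system of dimension $d\ge1$ and energy at most $1$, all of whose circuits have size at most three.*

- *(a) If $d/3\le k\le d$, then $f(k)\le1-k/d$.*
- *(b) If $0\le k\le d/3$, then $f(k)\le2-4k/d$.*
- *(c) If $d$ is odd, $d/4\le k\le d/3$, and all $\Delta_i\ge\delta>0$, then*
$$f(k)\le\max\Big\{\frac{2(d+1-2k)}{d+3},\ 2-\frac{4k}d-\frac\delta{144}\Big\}.$$

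*Proof.* Apply Theorem 9 and Lemma 10, and add two blocks with $\phi=2/3$ for each grid. There are at most $d$ blocks, and $\sum\phi_b=d/3$. In each case below we adjust the $\phi_b$ to have sum at most $k$, and then round.

For each kept block of $G$, choose a circuit whose span contains its axes. If $l$ blocks of a grid are kept, choose between rows and columns by a fair coin and take $l$ of them uniformly. Let $P$ be the span of the chosen circuits. We bound the expectation of (5) per unit of circuit weight, and call this quantity the *cost*.

Assign each circuit of $\mathcal V_0$ to an edge or an isolated vertex whose plane or axis contains it. Its cost is at most the expected number of these vertices that are not kept.

A circuit in a grid costs at most $2-l$, given $l$. This is clear for $l=0,2$. For $l=1$, the chosen circuit has the same span with probability $1/6$, at cost $0$. It is a parallel row or column with probability $1/3$, at cost $2$. It is a crossing one with probability $1/2$, which leaves rank one and on average $2/3$ of the weight. The total is $1$.

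(a) Replace $\phi$ by $\phi+\tau(1-\phi)$, where $\tau=(3k-d)/(2d)$. The sum is at most $d/3+2\tau d/3=k$. Every cost is at most $\frac23(1-\tau)=1-k/d$.

(b) Replace $\phi$ by $t\phi$, where $t=3k/d$. The costs on edges, isolated vertices and grids are at most
$$2-t(y_i+y_j),\qquad1-\frac t3,\qquad2-\frac{4t}3,\tag{8}$$
respectively. For $t\in[0,1]$, each is at most $2-4t/3$.

(c) Let $g=2(d+1-2k)/(d+3)$, which lies in $[2/3,1]$. Suppose first that $G$ has an isolated vertex. Keep that vertex with probability $1-g$, and multiply all other $\phi_b$ by $t=\frac34(2-g)\le1$. The sum is $1-g+(d-1)(2-g)/4=k$, and every cost is at most $g$.

Otherwise use the rounding in (b), where now $t\ge3/4$. We find a saving of $\delta/144$.

Suppose there is a first layer and its ratio is $\rho\ge3/2$. By (7), each edge meeting its set $I$ saves at least $t/(12\rho)$ per unit of weight. For $i\in I$, the vectors with positive $i$-th coordinate form a half-space. By Lemma 2, the circuits assigned to edges at $i$ therefore weigh at least $\delta/2$. As $I$ is independent and $|I|\ge\rho$, the total saving is at least $t\delta/24$.

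Now suppose all layers have $\rho<3/2$, so that $y\le5/6$ everywhere. Since $d$ is odd, some piece is a layer or an odd cycle. We choose a vertex $i$ in it. In a cycle, any vertex will do. In a layer, the edges with $x_e>1/2$ meet at most $|J|<|I|$ vertices of $I$; choose $i\in I$ on none of them. This vertex is matched with probability $1/\rho>2/3$. In both cases, for every $j$, the vertex $i$ is matched to a vertex other than $j$ with probability at least $1/6$. In particular, $i$ has degree at least two.

For every neighbour $j$ of $i$ we claim
$$\Pr(i\text{ is kept and }j\text{ is not})\ge t/54.\tag{9}$$

- If $j$ is in another piece, independence of the pieces and the rounding inequality give at least $ty_i(1-ty_j)\ge t/18$.
- If their common piece is a $3$-cycle, the event that $j$ is the singleton gives $t/3$.
- In any other common piece, edges have $\phi\in[2/3,5/6]$ and singletons have $\phi=0$. This gives at least $\frac16\cdot\frac{2t}3\cdot\frac16$.

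On the event in (9), a circuit assigned to $ij$ has projected rank at most one. In (8) we charged its whole weight, whereas (5) omits its weight on the axis of $i$. That axis has mass at least $\delta/2$, by Theorem 9(3) and Lemma 2. Every circuit with a vector on that axis is assigned to an edge at $i$. The saving is thus at least $t\delta/108\ge\delta/144$. ∎

## 6. Circuits of size four

An arbitrary quad can span a subspace of negligible mass. Together with Lemma 2, the following theorem shows that some quad does better. Call the span of a quad a *quad flat*.

**Theorem 12.** *If the largest circuit of a configuration has size four, then some half-space of the configuration lies in the union of at most 388 quad flats.*

*Proof.* Fix a quad $C$ with span $P$. Call a vector *active* if it belongs to some quad, and let $U$ be the set of inactive vectors outside $P$.

*Step 1: some $p\in C$ has $-p\notin\operatorname{cone}U$.* Otherwise, adding expressions for the four vectors $-p$, with the coefficients of the relation on $C$, gives a balanced subset of $U$ whose span contains $P$. That subset is a union of circuits of rank at most two. Add them one at a time, and let $R$ be the first span that meets $P$ nontrivially. Then $\dim(R\cap P)\in\{1,2\}$.

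The image of $C$ modulo $R$ has rank one or two. So $C$ contains a circuit $Y$ modulo $R$ of size two or three. Its lift is a nonzero vector of $P$, because $Y$ is independent. By (P2), $Y\cup Z$ is a circuit for some $Z\subseteq U$, and $|Z|\ge2$ because $U$ avoids $P$. This circuit is a quad containing inactive vectors, a contradiction.

Fix such a $p$. If $p\notin\operatorname{cone}(\mathcal V\setminus P)$, then $P$ contains a half-space and we are done. Otherwise write $p=\sum_{x\in X}x$ with $X\subseteq\mathcal V\setminus P$ independent, and put
$$B=X\cup(C\setminus\{p\}),\qquad Q=\operatorname{span}B.$$
The set $B$ is balanced of nullity at most three, so $|B|\le12$ by (P1). Also $|X|\ge3$, since $|X|=2$ would make $B$ a circuit of size five.

Call $Y\subseteq\mathcal V\setminus P$ a *reversal* if $Y\cup\{p\}$ is a circuit. It has two or three elements. Suppose at most 387 quad flats contain, between them, a vector of every reversal. Then $-p$ is not in the cone of the vectors outside these flats and $P$, and (P4) finishes the proof. We construct such flats.

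*Step 2: locating the reversals.* If a reversal $Y$ meets $Q$, then it contains an active vector of $Q$. For $|Y|=3$, all its vectors are active. For $|Y|=2$, both lie in $Q$, and one is active by Step 1.

Suppose instead that $Y\cap Q=\varnothing$. The balanced set $X\cup Y$ has at least five elements, so its nullity is at least two. That nullity equals $\dim(\operatorname{span}X\cap\operatorname{span}Y)$, which is less than $|Y|$. Therefore $|Y|=3$, the nullity is two, and $Q_Y=Q+\operatorname{span}Y$ has dimension $\dim Q+1$.

By (P1), $X\cup Y$ is a union of two circuits $D_Y,D'_Y$. Each contains at least two vectors of $Y$, hence at most two of $X$. So $|X|\le4$. Name the circuits so that $S_Y=D_Y\cap X$ has two elements and, if $|X|=4$, contains a fixed element of $X$. There are three possibilities for $S_Y$.

We claim that $S_Y=S_Z=S$ implies $Q_Y=Q_Z$, for any two such reversals. Suppose not. Then $Y$ and $Z$ lie on different lines modulo $Q$. The pair $Y_0=D_Y\cap Y$ is a circuit modulo $Q$, and its lift has strictly negative coordinates on $S$ and zero coordinates on $X\setminus S$. The same holds for $Z_0=D_Z\cap Z$.

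Assume first that $Z_1=D'_Z\cap Z$ is a pair. Its lift lies in $-\operatorname{cone}X$ and has support $S'=D'_Z\cap X$. Both $S$ and $S'$ are proper subsets of $X$, and their union is $X$. So $\{p\}\cup Y_0\cup Z_1\cup X$ contains a circuit through $p$. Reducing modulo $Q$ shows that each of the two pairs enters its relation as a nonnegative multiple of its lift. Neither lift alone can cancel all coordinates of $p$, so both pairs occur. The circuit has at least five elements, a contradiction. The case in which $D'_Y\cap Y$ is a pair is symmetric.

In the remaining case, $X=S\cup\{c\}$, $D'_Y=Y\cup\{c\}$ and $D'_Z=Z\cup\{c\}$. Both $\operatorname{span}Y$ and $\operatorname{span}Z$ then meet $Q$ in $\operatorname{span}(p,c)$. Hence $Y_0$ and $Z_0$ both have lift $w=c-p$, up to positive scaling. The independent triple $Z$ contains exactly one other circuit modulo $Q$, a pair $Z_1$. Its lift $w'$ is independent of $w$, and $-p$ is a strictly positive combination of $w$ and $w'$. Thus $\{p\}\cup Y_0\cup Z_1$ is balanced of nullity one and size five. This contradiction proves the claim.

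It follows that every reversal has an active vector in $Q$ or in one of at most three spaces $Q_Y\supset Q$. If any $Q_Y$ occurs, then $|B|\le7$, and $Q_Y$ is positively spanned by the at most nine vectors of $B\cup Y_0$.

*Step 3: counting flats.* Suppose a subspace is positively spanned by $b$ vectors of $\mathcal V$. We show that its active vectors are covered by $\binom b1+\binom b2+\binom b3$ quad flats. Each vector $v$ of $\mathcal V$ in the subspace forms a circuit with a set $T$ of at most three of these $b$ vectors. It is enough to cover by one flat all active $v$ with the same $T$.

If $|T|=3$, use $\operatorname{span}T$. If these $v$ lie on a single ray, as they do when $|T|=1$, use any quad through that ray. Otherwise $|T|=2$, and there are two such rays $v,v'$. Then $v$ is a strictly positive combination of two independent vectors of the triangle $T\cup\{v'\}$. A quad through $v$ must have $\operatorname{span}T$ inside its flat, since otherwise substituting those two vectors for $v$ would give a circuit of size five. That flat covers all these $v$.

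We therefore need at most $12+66+220=298$ flats if no $Q_Y$ occurs, and at most $3(9+36+84)=387$ otherwise. ∎

**Corollary 13.** *If a regular system has all $\Delta_i\ge\delta>0$ and its largest circuit has size four, then some quad flat has mass at least $\delta/800$.*

*Proof.* Combine Theorem 12 with Lemma 2. ∎

## 7. The recursion closes past the corner

**Proposition 14.** *If $d\le3k$, then $\Psi(d,k)\le\gamma(d,k)$.*

*Proof.* Induct on $d$; the case $d=0$ is trivial. If some $\eta_i=0$, Proposition 4 gives $f(k)\le\gamma(d-1,k)\le\gamma(d,k)$. If the system is regular and has a circuit of rank $r\ge3$, Proposition 5 gives $f(k)\le\gamma(d-r,k-1)$. This is at most $\gamma(d,k)$ because $rk\ge d$. Otherwise apply Proposition 11(a), with $\min\{k,d\}$ in place of $k$. ∎

Removing a quad can take us slightly outside the range of Theorem 1. We therefore enlarge that range by one unit and add a penalty there. Recall that $u=d-3k$, and put $x=u-\varepsilon k$.

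For $k\ge1$, $u\ge1$ and $x\le1$, we have $2/3\le\gamma(d-1,k)\le1$ and
$$\gamma(d,k)-\gamma(d-1,k)\ge\frac43\Big(\frac u{d+3}-\frac{u-1}{d-1}\Big)=\frac{4(d+3-4u)}{3(d+3)(d-1)}\ge0.\tag{10}$$

**Theorem 15.** *If $d,k\ge1$ and $x\le1$, then $\Psi(d,k)\le\Phi(d,k)$, where $\Phi(d,k)=\gamma(d,k)+4x_+/d$.*

*Proof.* Induct on $d$. By Proposition 14 we may assume $u\ge1$. Fix a system of energy at most $1$, and put $\Delta=\min_i\Delta_i\le1/d$. The cell $(d-1,k)$ carries no penalty, so Proposition 4 gives
$$f(k)\le\gamma(d-1,k)+2\Delta.\tag{11}$$
If $x\ge1/2$, then (10) and (11) finish the proof.

Assume $x<1/2$. Then $\varepsilon k>u-1/2\ge u/2$, so
$$1\le u\le\varepsilon d.$$
The difference in (10) is now at least $1/d$. Hence (11) also finishes the proof if $\Delta\le1/(2d)$. We may therefore assume that all $\Delta_i\ge\delta=1/(2d)$; in particular, the system is regular. Let $r$ be the largest rank of a circuit.

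*Rank at least four.* Proposition 5 leads to the cell $(d-r,k-1)$. There $u'=u+3-r\le u-1$ and $x'\le x-1+\varepsilon<0$. If $u'\le0$, Proposition 14 gives $f(k)\le2/3$. Otherwise induction gives
$$f(k)\le\frac23+\frac{4(u-1)}{3(d-4)}\le\frac23+\frac{4u}{3(d+3)}\le\gamma(d,k),$$
where the middle inequality uses $7u\le d+3$.

*Rank three.* By Corollary 13, some quad flat has mass at least $1/(1600d)$. Removing its quad leads to $(d-3,k-1)$, where $u'=u$ and $x'=x+\varepsilon\le1$. Put $\Phi'=\Phi(d-3,k-1)\ge2/3$. Proposition 5 and induction give
$$f(k)\le\Big(1-\frac1{1600d}\Big)\Phi'\le\Phi'-\frac1{2400d}.$$
On the other hand, since $u\le\varepsilon d$, $x_+\le1/2$ and $1/d\le\varepsilon$,
$$\Phi'-\Phi(d,k)\le\frac{8u}{d^2-9}+\frac{4\varepsilon}{d-3}+\frac{12x_+}{d(d-3)}\le\frac{18\varepsilon}{d-3}<\frac1{2400d}.$$
Thus $f(k)\le\Phi(d,k)$.

*Rank at most two.* For even $d$, Proposition 11(b) gives $f(k)\le\gamma(d,k)$. For odd $d$,
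$$\Big(2-\frac{4k}d\Big)-\gamma(d,k)=\frac{4u}{d(d+3)}\le\frac{4\varepsilon}d<\frac1{288d}=\frac\delta{144},$$
so Proposition 11(c) gives the same conclusion. ∎

## 8. Theorem A

*Proof of Theorem 1.* Let $1\le k<d\le(3+\varepsilon)k$. Every cell $(d',k)$ with $d'\le d$ has $x\le0$. By its definition and (10), $\gamma(d',k)$ is nondecreasing in $d'$ on this range. Theorem 15 and (2) therefore give $F_w(d,d+k)\le1+\gamma(d,k)$. Hence both inequalities in (4) are equalities. ∎

## 9. The reach of the argument

The rank-two bound of Proposition 11(b) holds for every $k\le d/3$. Removing a circuit of rank at least four does not lower $k/d$ as long as $k\ge d/4$. The main restriction on $\varepsilon$ therefore comes from rank three, through the number 388 in Theorem 12. For odd $d$, the constant $1/144$ imposes a weaker restriction. We have not tried to make either constant sharp.

The conjectured limiting curve follows $7-4\nu$ from $\nu=4/3$ down to $\nu=6/5$. Theorem 1 establishes an initial part of that segment. It makes no claim for $d>(3+\varepsilon)k$.

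No step of the proof uses computer calculation, and none has been formalised.

## Acknowledgement of provenance

The question comes from [2, 3]. The harmonic formula and its lower bound are Zhang's [4]. Whitening, the penalty limit and the removal of a circuit follow [4] and [1], and the random-vertex estimate is due to Liu and Wang [5]. Lemma 2 is a standard moment estimate. Lemma 10 uses the classical decomposition by Hall ratios and Tutte's theorem, and the rounding is Srinivasan's [7]. The contributions of this paper are Theorems 9 and 12, the matching argument with its parity correction in Proposition 11, and the resulting values of $F_w$ beyond the corner.
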